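# Multi-stage Sampling and Prediction via Restarted Correlation Screening (RCS)

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of variable selection in budget-limited predictor design as a function of the number of sampling stages. Suppose that a response depends linearly on $k$ of $p$ Gaussian variables, that each measured variable costs one unit, and that the budget is $\mu$. The two-stage SPARCS procedure of Firouzi, Hero and Rajaratnam spends order $p\log\mu$ on screening. For fixed $k$, when a threshold separating active from inactive correlations is known, we show that the minimax prediction risk over all $r$-stage designs is $(k^2\sigma^2/\mu)(1+\Theta(p\Psi)/\mu)$, where $\Psi$ is an explicit iterated logarithm. If $\mu$ is polynomial in $p$, the logarithm is iterated $j$ times, where $j$ is the largest integer with $j(j+1)/2<r$. If $p$ is fixed and $\mu\to\infty$, it is iterated $\lfloor r/2\rfloor$ times. Thus a third stage does not improve the order of the SPARCS allocation, while a fourth improves it exponentially. If only the width of the correlation gap is known, no number of stages improves on $p\log\mu$. We also give matching bounds for support recovery with $k\le\sqrt p$.

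**Index Terms:** high dimensional regression, correlation screening, sample allocation, multi-stage design, minimax risk.

## I. Introduction

In many sparse regression problems the main expense is the measurement of the predictor variables. A gene expression study, for example, may assay thousands of genes in order to build a predictor from a few of them. Every assay spent on finding those genes is unavailable for estimating their coefficients.

Firouzi, Hero and Rajaratnam [1], [2] addressed this tradeoff with a two-stage design called SPARCS. It assays all $p$ variables on $n$ samples, selects variables by correlation screening [3], and assays only the selected variables on the other $t-n$ samples. They show that order $p\log p$ assays recover the support with probability $1-1/p$ [1, Props. 2–3], and they derive the allocation rule $n=O(\log t)$ [1, Prop. 4]. The rule minimizes an upper bound on the risk of SPARCS. Its accompanying lower bound has order $1/t$ and does not measure the cost of screening. Their paper ends by proposing the study of multi-stage designs.

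We prove three results, each with a lower bound over all designs.

First, we determine the optimal expected cost of support recovery as a joint function of the dimension, sparsity, error probability and number of stages. At error probability $1/p$ and fixed $k$, the cost falls from $p\log p$ to $p\log\log p$ with three stages and to $p\log\log\log p$ with six. Linear cost takes $(\frac12+o(1))(\log^*p)^2$ stages.

Second, we determine the minimax prediction risk through the order of its second term. This proves that the rule of [1] has optimal order for two and three stages, and replaces it by a smaller allocation from four stages on.

Third, we show that the side information used by these improvements, a known separating threshold, cannot be reduced to knowledge of the gap alone.

The closest result on stages is due to Agarwal, Agarwal, Assadi and Khanna [4]. They find the $k$ most biased of $p$ coins with gap $\gamma$ in $R$ rounds, using $O(\gamma^{-2}p[\log^{(R)}p+\log(k/\delta)])$ tosses at error probability $\delta$. They also give a matching lower bound for fixed $R$ and constant $\delta$. Related tradeoffs appear in noisy computation [5] and pooled exploration [6]. Our shrinking panels follow the elimination schedule of [4], and our lower bound builds on the stagewise information bounds and round elimination used in this literature. However, small expected prediction risk calls for polynomially small $\delta$, and then the bound of [4] is $p\log p$ for every $R$.

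Our procedure can also be compared with distilled sensing [7] and sequential thresholding [8]. Malloy and Nowak [8] show that uniform coordinate-wise procedures need order $\log(k/\delta)$ measurements per variable. We avoid this cost by checking the selected set and restarting when the check fails. For finding one biased coin, fully sequential search is known to make the cost of confidence additive [9], [10]. A check for wrong eliminations also appears in [11]. What is new here is the optimal tradeoff when the number of stages is limited on every sample path.

Finally, regression with limited attribute observation [12] and online matching pursuit [13] treat other covariance conditions. Their guarantees concern rates of convergence or query counts, and do not resolve the second term of the risk.

Section II defines the procedure. Section III states the results, and Section IV compares the resulting allocations. Section V concludes, and the Appendix contains the proofs.

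## II. Multi-stage RCS method for online sparse regression

### A. Motivation and sampling model

Let $X=(X_1,\dots,X_p)$ be a centered Gaussian vector with unknown positive definite covariance $\Sigma$, and let
$$Y=a^TX+\zeta,\qquad \zeta\sim\mathcal N(0,\sigma^2)\text{ independent of }X.$$
The vector $a$ and the variance $\sigma^2>0$ are unknown. The support $\pi_0$ of $a$ has known size $k$, and its elements are called active. Write $\rho_{yv}$ for the correlation of $Y$ and $X_v$.

In each stage, a *design* chooses a finite number of new independent samples and a nonempty *panel* $A\subseteq\{1,\dots,p\}$ for each of them. It observes $(X_A,Y)$ at a cost of $|A|$ assays. These choices may be randomized and may depend on all earlier stages. Samples are not revisited. A design has budget $\mu$ if its total cost never exceeds $\mu$. For SPARCS this is the constraint $np+(t-n)k\le\mu$ of [1].

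Suppose that a known threshold $\tau$ lies at the center of a gap of width $\gamma$ between the active and inactive values of $|\rho_{yv}|$. A proposed support can then be checked using only $k$ assays per sample. It therefore pays to screen cheaply and to repeat the screening only after a failed check.

### B. RCS screening stages

Put $L_0(x)=x$ and $L_{u+1}(x)=\max\{1,\log L_u(x)\}$. For positive integers $i,j,R$, define
$$s(i,j)=\sum_{q=1}^{j-1}\max\{2,i-q+1\}+\max\{1,i-j+1\},\tag{1}$$
$$\Psi_R(p,x)=\min_{(i,j):\ s(i,j)\le R}\max\{L_i(p),L_j(x)\}.\tag{2}$$
The function $s$ is nondecreasing in both arguments. We write $s_1,\dots,s_j$ for the $j$ terms in (1).

Given $R$ stages and an error probability $\delta$, set
$$M=\max\{\log p,\log(1/\delta)\},\quad y_1=\max\{\Psi_R(p,1/\delta),\log k\},\quad y_{u+1}=\min\{e^{y_u},M\}.$$
Let $i$ be the first index with $y_i\ge\log p$, let $j$ be the first with $y_j\ge\log(1/\delta)$, and put $h=\max\{i,j\}$.

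A *stage of level $u$* assays the current panel on $n_u=\lceil C_0\gamma^{-2}y_u\rceil$ new samples, where $C_0$ is an absolute constant. It computes uncentered sample correlations $\hat\rho_v$ from these samples. The next panel consists of the
$$l_u=k+\lfloor pe^{-2y_u}\rfloor$$
variables with the largest $|\hat\rho_v|$. If $u\ge i$, then $l_u=k$, and the stage also *checks* that all $k$ retained variables satisfy $|\hat\rho_v|\ge\tau$.

*Pass $q$* starts with all $p$ variables and runs the levels $q,q+1,\dots,h$ in order. RCS begins with pass 1 and proceeds as follows.

1. If a check fails at level $u$ in a pass $q<j$, abandon the pass. Start pass $q+1$ if $u=i$, and pass $\max\{q+1,u\}$ if $u>i$.
2. If a check fails in pass $j$, or if the check at level $h$ succeeds, stop. The $k$ retained variables form the selected set $S$.

### C. RCS regression stage

Given $r$ stages and budget $\mu$, run the screening procedure with $R=r-1$ and $\delta=\mu^{-4}$. In the last stage, buy as many samples with panel $S$ as the remaining budget allows. The estimate $\hat a$ is the ordinary least squares (OLS) fit on $S$, computed from every sample whose panel contains $S$.

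For $r=2$ the output does not depend on $\tau$. The procedure is then the marginal correlation version of SPARCS, with $n$ of order $\log\mu$.

## III. Minimax analysis

### A. Notations and assumptions

We consider two forms of prior information.

**Assumption 1.** For known $0\le\rho_-<\rho_+<1$, active variables satisfy $|\rho_{yv}|\ge\rho_+$ and inactive variables satisfy $|\rho_{yv}|\le\rho_-$. We put $\gamma=\rho_+-\rho_-$ and $\tau=(\rho_++\rho_-)/2$.

**Assumption 2.** For a known $\gamma>0$, $\ \min_{v\in\pi_0}|\rho_{yv}|-\max_{v\notin\pi_0}|\rho_{yv}|\ge\gamma$.

Assumption 2 is the gap condition of [1]. Assumption 1 also specifies where the gap lies. The two coincide, with $\rho_-=0$, when the inactive variables are known to be uncorrelated with the active ones, as in [2]. Neither assumption places any further restriction on $\Sigma$.

The risk of a design is $\mathbb E[(\hat a-a)^T\Sigma(\hat a-a)]$. An oracle that knows $\pi_0$ can buy $t_0=\lfloor\mu/k\rfloor$ samples. For fixed $k$, its OLS risk is
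$$\frac{k\sigma^2}{t_0-k-1}=\frac{k^2\sigma^2}{\mu}\bigl(1+O(1/\mu)\bigr).$$

For prediction we also assume $\operatorname{Var}(Y)\le B\sigma^2$. The *overhead* of a design is the smallest $\Delta$ such that
$$\text{risk}\le\frac{k^2\sigma^2}{\mu}\Bigl(1+\frac{\Delta}{\mu}\Bigr)\tag{3}$$
for every model under consideration. This is a deficiency in the spirit of Hodges and Lehmann [14], measured in assays. Let $\Delta_r$ be the infimum of the overhead over all $r$-stage designs with budget $\mu$ and all estimators $\hat a$.

### B. High dimensional analysis for support recovery

Let $W$ be the number of assays of inactive variables made during screening.

**Proposition 1.** *There are absolute constants $c,C,p_0>0$ such that the following holds under Assumption 1, whenever $p\ge p_0$, $1\le k\le\sqrt p$, $0<\delta\le1/4$ and $1\le R\le p$.*

*(a) RCS screening uses at most $R$ stages, satisfies $\mathbb P(S=\pi_0)\ge1-\delta$, and has*
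$$\mathbb EW\le C\gamma^{-2}\,p\,[\log k+\Psi_R(p,1/\delta)].$$
*It never uses more than $C\gamma^{-2}M^2$ samples or $C\gamma^{-2}(pM+kM^2)$ assays.*

*(b) Suppose that an $R$-stage design returns a set $S$ with $|S|\le\sqrt p$, and that $\mathbb P(\pi_0\subseteq S)\ge1-\delta$ in every model. Then in some model*
$$\mathbb EW\ge c\,\frac{1-\rho_+^2}{\rho_+^2}\,p\,[\log k+\Psi_R(p,1/\delta)].$$

*Proof:* See Appendix. □

The bounds agree up to absolute constants when, for example, $2\rho_-\le\rho_+\le1/2$. The constants do not depend on $R$. For constant $\delta$, the identity $s(i,1)=i$ gives the rate $L_R(p)$ of [4]. The term $\log k$ is familiar from [8].

### C. High dimensional analysis for prediction

The next proposition is our main result. In this subsection, constants may depend on the parameters declared fixed, but not on $p$, $\mu$ or $r$.

**Proposition 2.** *Fix $k$, $0\le\rho_-<\rho_+<k^{-1/2}$ and a sufficiently large $B$. Under Assumption 1, for $p\ge p_0$, $\mu\ge Cp\log p$ and $2\le r\le p$,*
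$$c\,p\,\Psi_{r-1}(p,\mu)\le\Delta_r\le C\,p\,\Psi_{r-1}(p,\mu).$$
*RCS attains the upper bound, and does so for any fixed $\rho_-<\rho_+$ and $B$.*

*Proof:* See Appendix. □

The restrictions on $\rho_+$ and $B$ ensure that the class contains the models with independent predictors used in the lower bound.

**Proposition 3.** *Fix $k$, $0<\gamma\le1/(50\sqrt k)$ and $B\ge100k$. Under Assumption 2, for $p\ge p_0$, $\mu\ge Cp\log p$ and every $r\ge2$,*
$$c\,p\log\mu\le\Delta_r\le C\,p\log\mu.$$

*Proof:* See Appendix. □

Proposition 3 includes fully sequential designs. It gives the allocation rule of [1] a converse over all designs when only the gap is known.

## IV. Comparison of allocations

Suppose that $Cp\log p\le\mu\le p^A$ for a fixed $A>1$. Since $s(j,j)=j(j+1)/2$, Proposition 2 gives $\Delta_r\asymp pL_j(p)$, where $j$ is the largest integer with $j(j+1)/2<r$. If instead $p$ and $r$ are fixed and $\mu\to\infty$, then $s(1,j)=2j-1$ gives $\Delta_r\asymp pL_{\lfloor r/2\rfloor}(\mu)$.

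| Stages $r$ | $\Delta_r/p$, polynomial budget | $\Delta_r/p$, fixed $p$ |
|---|---|---|
| 2, 3 | $\log p$ | $\log\mu$ |
| 4, 5 | $\log\log p$ | $\log\log\mu$ |
| 6 | $\log\log p$ | $L_3(\mu)$ |
| 7 | $L_3(p)$ | $L_3(\mu)$ |
| 8, 9 | $L_3(p)$ | $L_4(\mu)$ |
| 10 | $L_3(p)$ | $L_5(\mu)$ |
| 11 | $L_4(p)$ | $L_5(\mu)$ |

These entries are also the orders of the first stage sample size of RCS. With a polynomial budget, overhead $O(p)$ requires and is attained with $(\frac12+o(1))(\log^*p)^2$ stages. Here $\log^*p$ is the first $j$ with $L_j(p)=1$.

The triangular numbers reflect a delay. A pass that starts with order $L_j(p)$ samples needs $j$ stages to discover that it has lost an active variable. Only then can the design afford a pass starting with order $L_{j-1}(p)$ samples, and that pass needs $j-1$ further stages.

## V. Conclusion

We have determined, up to constants, the minimax cost of screening in a multi-stage predictor design. With a known separating threshold, the logarithmic allocation of SPARCS can be improved from the fourth stage on. With only a known gap, its order cannot be improved. Sharp constants, and the prediction overhead for growing $k$, remain open.

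## VI. Appendix

Subsection A analyzes RCS screening. Subsection B proves lower bounds for a search problem, and Subsection C proves the remaining statements. Throughout, $p$ is sufficiently large, and $c,C$ may change from line to line.

### A. Proof of Proposition 1(a)

We have $y_u\ge u$ for $u<h$, and $y_{u+1}\ge2y_u\ge y_u+1$ for $u+1<h$. Hence $j-1\le M$, and for $b\ge1$ and $v\le h$,
$$\sum_{u=v}^he^{-by_u}\le3e^{-by_v},\qquad \sum_{u=1}^vy_u\le3y_v.\tag{4}$$

*Number of stages.* For $y\ge1$, the inequality $L_{u+1}(x)\le y$ is equivalent to $L_u(x)\le e^y$. Thus $i$ and $j$ are at most the indices attaining (2), and $s(i,j)\le R$.

Suppose that pass $q$ fails at level $u$ and is followed by pass $q'$. It uses $u-q+1$ stages. If $u=i$, this is at most $s_q$. If $u>i$, it is at most
$$q'-q+1\le2(q'-q)\le s_q+\dots+s_{q'-1}.$$
A final pass $q$ uses at most $h-q+1\le s_q+\dots+s_j$ stages. The total is therefore at most $s(i,j)$.

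*Bad stages.* Bernstein's inequality, applied to the three averages defining a sample correlation, gives
$$\mathbb P(|\hat\rho_v-\rho_{yv}|\ge\gamma/2)\le6e^{-c\gamma^2n_u}\le e^{-6y_u}$$
for large $C_0$. Call a stage of level $u$ *bad* if an active variable in its panel has $|\hat\rho_v|<\tau$, or if more than $pe^{-2y_u}$ inactive ones have $|\hat\rho_v|\ge\tau$. Since $k\le e^{y_1}$, the union bound and Markov's inequality show that, conditionally on the past, the stage is bad with probability at most
$$ke^{-6y_u}+e^{-4y_u}\le e^{-3y_u}.$$

A stage that is not bad retains every active variable in its panel. If also $u\ge i$, its check succeeds exactly when the retained set is $\pi_0$. In particular, a pass with no bad stage returns $\pi_0$.

*Error probability.* A wrong output requires a bad stage in pass $j$, or a bad stage of level $h$ in an earlier pass. Its probability is at most
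$$3e^{-3y_j}+Me^{-3M}\le3\delta^3+\delta^2\le\delta.$$

*Cost of a pass.* Condition on the start of pass $q$, and omit the common factor $C\gamma^{-2}$. The first stage costs $py_q$. At a level $u>q$, the panel $A$ contains at most
$$pe^{-2y_{u-1}}+k\,\mathbf 1\{\pi_0\not\subseteq A\}$$
inactive variables. Each costs $y_u\le e^{y_{u-1}}$. By (4), the first term contributes at most $3p$ over the pass.

For the second term, suppose first that $q<u\le i$. Then $\mathbb P(\pi_0\not\subseteq A)\le3e^{-3y_1}\le3/k$, and the corresponding $y_u$ sum to at most $3y_i\le3p$. If $u>\max\{q,i\}$, then $\pi_0\not\subseteq A$ means that the preceding stage accepted a wrong set and was bad. The expected contribution is at most $ke^{-3y_{u-1}}y_u\le e^{-y_{u-1}}$. Thus the pass makes at most $C\gamma^{-2}py_q$ inactive assays in expectation.

*Probability of a pass.* If pass $q\ge2$ is run, an earlier pass had a bad stage of level at least $q-1$. This is immediate if the preceding pass was $q-1$. Otherwise the preceding pass succeeded in its check at level $q-1\ge i$ and failed at level $q$, so one of these two stages was bad.

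Pass $q$ is therefore run with probability at most $3(q-1)e^{-3y_{q-1}}\le3e^{-2y_{q-1}}$. It follows that
$$\mathbb EW\le C\gamma^{-2}p\Bigl(y_1+3\sum_{q=2}^je^{-y_{q-1}}\Bigr)\le C\gamma^{-2}py_1.$$

Finally, by (4), pass $q$ always uses at most $C\gamma^{-2}M$ samples and $C\gamma^{-2}(py_q+kM)$ assays. Summing over $q\le j\le M+1$ gives the deterministic bounds. □

### B. Notations and preliminaries for the lower bounds

Fix $\rho\in(0,1)$ and put $\kappa=\rho^2/(1-\rho^2)$. The *search problem* has $m$ candidates, where $p/4\le m\le p$. A sample consists of jointly Gaussian standard variables $Z,X_1,\dots,X_m$, and $Z$ is always observed. Under $P_0$ all are independent. Under $P_v$ the only nonzero correlation is $\operatorname{Cor}(X_v,Z)=\rho$.

A *strategy* is a staged design that returns a list $\mathcal L$ of at most $\sqrt p$ candidates. Empty panels are allowed here. Let $V$ be uniform on the candidates, and let $P$ be the joint law of $V$ and data drawn from $P_V$. Write $N_u$ for the number of assays of $u$. The strategy has *load* $w$ and *error* $\varepsilon$ if
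$$\kappa\,E\sum_{u\ne V}N_u\le wm,\qquad P(V\notin\mathcal L)\le\varepsilon.$$

Let $\mathcal F_d$ contain the random seed and the data of the first $d$ stages. The count $N_u(d)$ through stage $d$ is $\mathcal F_{d-1}$-measurable. Let $\Lambda_u(d)=dP_u/dP_0$ on $\mathcal F_d$, and let $\bar\Lambda(d)$ be its average over $u$. The posterior probability of $u$ is $\omega_u(d)=\Lambda_u(d)/(m\bar\Lambda(d))$.

Each assay of $u$ multiplies $\Lambda_u$ by a factor $\lambda(X_u,Z)$. Gaussian integration gives
$$E_0\lambda=1,\qquad E_0\lambda^2=1+\kappa\le e^\kappa,\qquad E_0[-\log\lambda]=\kappa+\tfrac12\log(1-\rho^2)\le\kappa.$$
Hence $\Lambda_ve^{-\kappa N_v}$ is a $P_v$-supermartingale. Also, $\bar\Lambda(d)$ is the density of the data under $P$ with respect to $P_0$. Therefore
$$P(\kappa N_V(d)\le b,\ \Lambda_V(d)>A)\le e^b/A,\qquad P(\bar\Lambda(d)<\eta)\le\eta.\tag{5}$$

For $u\ne v$, the variables $X_u$ and $Z$ are independent under $P_v$. Using $(\log x)^-\le x-\log x$, we get
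$$E_v\Lambda_u(d)\le1,\qquad E_v(\log\Lambda_u(d))^-\le1+\kappa E_vN_u(d).\tag{6}$$
Finally, for $z\le m/2$, conditioning on $\mathcal F_d$ gives
$$E\bigl[\kappa N_V(d+1)\mathbf 1\{m\omega_V(d)\le z\}\bigr]\le\frac{2z\kappa}{m}\,E\sum_uN_u(d+1)(1-\omega_u(d))\le2zw.\tag{7}$$

Write $\exp_d$ for the $d$-fold iterated exponential. The first lemma is a stagewise growth bound of the kind used in [4]–[6].

**Lemma 1.** *There is an absolute constant $K$ such that, if a strategy has load $w\ge1$ and $\exp_d(Kw)\le p$ with $d\ge1$, then $P(m\omega_V(d)>p^{1/4})\le1/8$.*

*Proof.* Put $g_\ell(z)=P(m\omega_V(\ell)>z)$. For $1\le z\le m/2$ and $z'>1$, apply (5) and (7) with $b=\frac13\log z'$, $A=(z')^{2/3}$ and $\eta=A/z'$. This gives
$$g_{\ell+1}(z')\le g_\ell(z)+\frac{6zw}{\log z'}+2(z')^{-1/3}.$$
Take $x_\ell=\exp_\ell(Kw)$, $z_0=1$, and $z_\ell=x_\ell^{1/4}\le p^{1/4}$ for $1\le\ell\le d$. Since $g_0(1)=0$ and $w\le\log x_\ell$ for $\ell\ge1$,
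$$g_d(z_d)\le\frac{24}K+\sum_{\ell\ge1}\bigl(24x_\ell^{-3/4}\log x_\ell+2x_\ell^{-1/12}\bigr).$$
Here $x_1\ge e^K$ and $x_{\ell+1}\ge2x_\ell$, so the right side is at most $1/8$ for large $K$. □

The next lemma is the key step. It removes a whole block of stages at the price of only one exponentiation of the load.

**Lemma 2.** *Suppose that an $R$-stage strategy has load $w\ge1$ and error $\varepsilon$. Let $d=1$, or let $d\ge2$ satisfy $\exp_d(Kw)\le p$. For $0<\eta\le1/4$, there is a strategy with $m'=m-1-\lfloor\eta m\rfloor$ candidates, $(R-d-1)_+$ stages, load $e^{45w/\eta}$ and error $\varepsilon e^{45w/\eta}$.*

*Proof.* Add empty stages if necessary so that $R\ge d+1$. We first show that
$$P(\bar\Lambda(d)\le e^{36w})\ge3/4.\tag{8}$$
Put $\Lambda'=m^{-1}\sum_{u\ne V}\Lambda_u(d)$. By (6), $P(\Lambda'>8)\le1/8$.

If $d\ge2$, Lemma 1 gives $\omega_V(d)\le1/2$ with probability at least $7/8$. On that event $\bar\Lambda(d)\le2\Lambda'$, which proves (8).

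If $d=1$, then (7) gives $P(\kappa N_V(1)>32w)\le1/16$. By (5), $P(\Lambda_V(1)>16e^{32w})\le1/8$. Now (8) follows from $\bar\Lambda(1)\le\Lambda_V(1)+\Lambda'$.

Define a law $Q$ by drawing $V$ and the first $d$ stages from $P$, and the samples of stage $d+1$ from $P_0$. On $\mathcal F_{d+1}$,
$$\frac{dP_u}{dQ}=\frac{\Lambda_u(d+1)}{\bar\Lambda(d)}.$$
The panels of stage $d+1$ are chosen before its data are seen. Hence $V$ and the counts $N_u(d+1)$ have the same joint law under $Q$ as under $P$. The argument for (6) then yields
$$E_Q\sum_{u\ne V}(\log\Lambda_u(d+1))^-\le m+wm\le2wm.$$
With $Q$-probability at least $3/4$, the sum is at most $8wm$. In that case at most $\eta m$ of its terms exceed $8w/\eta$.

Put $\beta=e^{-44w/\eta}$. Since (8) also holds under $Q$, the event
$$G=\{\text{at least }m'\text{ candidates satisfy }dP_u/dQ\ge\beta\}\in\mathcal F_{d+1}$$
has $Q(G)\ge1/2$.

For each history $H$ in $G$, let $U$ consist of the first $m'$ such candidates. The continuation of the strategy from $H$ defines a strategy on $U$: simulate assays outside $U$ by independent standard normals, and intersect the final list with $U$. Let $w_H$ and $\varepsilon_H$ be its exact load and error for a uniform target in $U$. Changing measure gives
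$$m^2w\ge\beta(m')^2E_Q[\mathbf 1_Gw_H],\qquad m\varepsilon\ge\beta m'E_Q[\mathbf 1_G\varepsilon_H].$$
Since $m'\ge m/2$, the conditional means of $w_H$ and $\varepsilon_H$ given $G$ are at most $8w/\beta$ and $4\varepsilon/\beta$. By Markov's inequality, some history has both $w_H\le24w/\beta$ and $\varepsilon_H\le12\varepsilon/\beta$. The lemma follows because $24w\le e^{w/\eta}$. □

**Lemma 3.** *Let $m\ge p-\sqrt p$, $1\le R\le p$ and $\delta\le1/4$. If an $R$-stage strategy has load $w$ and error $\delta$, then $w\ge c\,\Psi_R(p,1/\delta)$, with $c>0$ absolute.*

*Proof.* We first show that $w\ge1/200$. Reveal the samples one at a time, and put $b=\lfloor1/\kappa\rfloor$. Mark a candidate just before the sample containing its $(b+1)$st assay. At the end, mark any unmarked members of $\mathcal L$. Order the marks by time, breaking ties by index.

Let $F_v$ be the event that $v$ receives one of the first $m/50$ marks. It is decided at a stopping time by which $v$ has been assayed at most $b$ times. At that time $E_0\Lambda_v^2\le e^{\kappa b}\le e$. Cauchy–Schwarz gives $P_v(F_v)\le\sqrt{eP_0(F_v)}$. Since $\sum_vP_0(F_v)\le m/50$, we get $P(F_V)\le\sqrt{e/50}<1/4$.

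Thus, with probability at least $1/2$, the target is listed and $F_V$ fails. Then at least $m/50-\sqrt p-1\ge m/100$ other candidates are each assayed more than $1/\kappa$ times. Hence $w\ge1/200$.

Now put $K'=\max\{K,2880\}$, $x_1=K'\max\{w,1\}$ and $x_{q+1}=e^{x_q}$. Let $i,j$ be the least positive integers with $L_i(p)\le x_1$ and $L_j(1/\delta)\le x_1$. It suffices to prove $s(i,j)\le R$, since this gives $\Psi_R(p,1/\delta)\le x_1\le200K'w$. By minimality,
$$x_i<p\ \text{ if }i\ge2,\qquad x_{j-1}<\log(1/\delta)\ \text{ if }j\ge2.\tag{9}$$

For $q=1,\dots,j$, we construct a strategy with at least $p/4$ candidates whose stage count, load and error are
$$R_q=\Bigl(R-\sum_{\ell<q}s_\ell\Bigr)_+,\qquad w_q=\frac{x_q}{K'2^{q-1}}\ge1,\qquad \varepsilon_q=\delta\exp\Bigl(\frac14\sum_{\ell<q}x_\ell\Bigr).$$
The original strategy serves for $q=1$. By (9) and $x_{\ell+1}\ge2x_\ell$, we always have $\varepsilon_q\le\sqrt\delta\le1/2$. A strategy with no stages succeeds with probability at most $4/\sqrt p$. So the existence of the $q$th strategy forces $R_q\ge1$.

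Suppose that the $q$th strategy exists and $q<j$. Apply Lemma 2 with $\eta=2^{-q-3}$ and $d=s_q-1=\max\{1,i-q\}$. If $d\ge2$, its hypothesis holds because $\exp_d(Kw_q)\le x_i<p$. Moreover,
$$e^{45w_q/\eta}\le e^{x_q/4}\le w_{q+1},$$
where the last step uses $e^{3x_q/4}\ge2x_q\ge K'2^q$. The new strategy therefore has the required stage count, load and error.

Since $1\le R_q\le p-2(q-1)$, we have $q\le(p+1)/2$. The values of $\eta$ sum to at most $1/8$. Thus at least $7m/8-q\ge p/4$ candidates remain, which completes the construction.

We know that $R_j\ge1$. If $R_j\le i-j$, then $\exp_{R_j}(Kw_j)\le x_i<p$. By Lemma 1, the last strategy would succeed with probability at most
$$\frac18+\sqrt p\,\frac{p^{1/4}}{p/4}<\frac12.$$
This is a contradiction. Hence $R_j\ge\max\{1,i-j+1\}=s_j$, that is, $R\ge s(i,j)$. □

### C. Proofs of the remaining propositions

*Proof of Proposition 1(b).* Put $\rho=\rho_+$, and let $Y,Z_1,\dots,Z_p$ be independent standard normals. Set $X_v=\rho Y+\sqrt{1-\rho^2}Z_v$ for $v\in\pi_0$, and $X_v=Z_v$ otherwise. The regression coefficients equal $\rho/(1+(k-1)\rho^2)$ on $\pi_0$ and zero elsewhere, so Assumption 1 holds. Let $W^*$ be the largest value of $\mathbb EW$ over these models.

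Fix $k-1$ of the active variables. They can be simulated from $Y$, so finding the last one is the search problem with $Z=Y$ and $m=p-k+1$. Lemma 3 gives
$$\kappa W^*\ge cp\,\Psi_R(p,1/\delta).\tag{10}$$

For the term $\log k$, put $w=1+\kappa W^*/p$. In this family, the likelihood ratio of any support against the empty support is the product of its $\Lambda_u$. As in (6),
$$\mathbb E\sum_{u\notin\pi_0}(\log\Lambda_u)^-\le pw.$$
With probability at least $3/4$, at most $p/4$ inactive variables therefore have $\Lambda_u<e^{-16w}$. Let $G$ be the event that at least $p/2$ variables outside $S$ have $\Lambda_u\ge e^{-16w}$. For every support of size $k$, we obtain $\mathbb P(G,\ \pi_0\subseteq S)\ge1/2$.

Now include each variable in $\pi_0$ independently with probability $k/p$. The size $k$ is a mode of $|\pi_0|$, so Chebyshev's inequality gives it probability at least $1/(7\sqrt k)$. Given the data, the inclusion indicators are independent with odds $\Lambda_uk/(p-k)$. Consequently,
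$$\frac1{14\sqrt k}\le\mathbb P(G,\ \pi_0\subseteq S)\le\Bigl(1+\frac kpe^{-16w}\Bigr)^{-p/2}\le\exp(-ke^{-16w}/4).$$
Thus $w\ge c\log k-C$. Combining this with (10) and $\Psi_R\ge1$ proves the claim. □

From here on, constants may depend on the fixed parameters. Induction gives $L_j(x^b)\le bL_j(x)$ for $b\ge1$ and $j\ge1$. Hence
$$\Psi_R(p,x^b)\le b\,\Psi_R(p,x).\tag{11}$$

*Proof of the upper bounds in Propositions 2 and 3.* By Proposition 1(a), screening uses at most $C\log^2\mu$ samples and $C(p\log\mu+\log^2\mu)$ assays. The budget condition makes the latter at most $\mu/2$. The regression stage thus has at least $\mu/(4k)$ samples.

Let $G'$ be the Gram matrix of $n\ge\mu/(4k)$ independent standard normal vectors in $\mathbb R^k$. Each diagonal entry of $(G')^{-1}$ is distributed as $1/\chi^2_{n-k+1}$, so
$$\mathbb E\|(G')^{-1}\|^b\le C\mu^{-b},\qquad 1\le b\le4.\tag{12}$$

First consider the event $S\ne\pi_0$. Whiten the variables in $S$, and let $G'$ be their Gram matrix in the last stage. The fitted values are a projection of the responses, so $\hat a^T\Sigma\hat a\le\|(G')^{-1}\|\sum_{\ell\le\mu}Y_\ell^2$. By (12) and Cauchy–Schwarz, the loss has second moment at most $C\operatorname{Var}(Y)^2$. This event therefore contributes at most $C\operatorname{Var}(Y)\sqrt\delta\le C\sigma^2/\mu^2$ to the risk.

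For the event $S=\pi_0$, rescale so that $\sigma=1$ and whiten the active variables. Call a sample *complete* if its panel contains $\pi_0$. List the $n_0$ complete screening samples, followed by all samples after screening, whether or not they are assayed. Inclusion of each sample is decided before it is observed. The resulting pairs $(x_\ell,\zeta_\ell)$ of active variables and noise are therefore i.i.d.

Let $G_u$ and $e_u$ be the Gram matrix and the OLS error for the first $u$ pairs. Put
$$T=n_0+\lfloor(\mu-\text{screening cost})/k\rfloor.$$
When $S=\pi_0$, the loss is $\|e_T\|^2$. Every screening panel has at least $k$ elements, so every incomplete panel contains an inactive variable. The screening cost thus lies between $kn_0$ and $kn_0+kW$, and
$$0\le t_0-T\le W.$$

It remains to handle the dependence of $T$ on the reused samples. With $(x,\zeta)$ denoting pair $u+1$, the OLS update is
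$$e_{u+1}=e_u+\frac{G_u^{-1}x\,(\zeta-x^Te_u)}{1+x^TG_u^{-1}x}.$$
For $u\ge T$, this pair is independent of the screening data and the first $u$ pairs. Expand the square and discard the nonnegative quadratic term. The conditional mean of $\|e_u\|^2-\|e_{u+1}\|^2$ is then at most
$$2\,\mathbb E_x\bigl[|e_u^TG_u^{-1}x|\,|x^Te_u|\bigr]\le2\|G_u^{-1}\|\,\|e_u\|^2.$$

Let $\xi=\sum_{\ell\le n_0}x_\ell\zeta_\ell$ and $g=\|(G_u-G_{n_0})^{-1}\|\ge\|G_u^{-1}\|$. Averaging $\|e_u\|^2$ over the noise after screening gives at most $g^2\|\xi\|^2+kg$. By (12), on $\{u\ge T\}$,
$$\mathbb E\bigl[\|e_u\|^2-\|e_{u+1}\|^2\mid\text{screening data}\bigr]\le C\mu^{-2}(1+\|\xi\|^2/\mu).$$
Summing over $T\le u<t_0$ yields
$$\mathbb E\|e_T\|^2\le\frac{k}{t_0-k-1}+\frac{C}{\mu^2}\,\mathbb E\bigl[W(1+\|\xi\|^2/\mu)\bigr].$$

Since $\xi$ is a stopped martingale, $\mathbb E\|\xi\|^2=k\,\mathbb En_0\le C\log^2\mu$. The deterministic bound on $W$ then gives $\mathbb E[W\|\xi\|^2]/\mu\le Cp$. Proposition 1(a) and (11) now give overhead at most $Cp\Psi_{r-1}(p,\mu)$.

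For $r=2$ the output does not depend on $\tau$. Under Assumption 2 we may therefore take $\tau$, in the analysis only, to be the midpoint of the true gap. Since $\Psi_1(p,\mu)=\log\mu$, this proves the upper bound in Proposition 3. □

The lower bounds need a link between risk and lost assays. Let $\Theta\subset[2,\infty)^k$ be a product of unit intervals. For $\theta\in\Theta$ and $v\ge k$, let $P_{v,\theta}$ be the model with $\Sigma=I$, $\sigma=1$ and
$$Y=\sum_{\ell<k}\theta_\ell X_\ell+\theta_kX_v+\zeta.$$
For any design, let $T$ now denote its number of complete samples, and put $D=\mu-kT$. This quantity is at least the number of inactive assays. It is also at least the total cost of the incomplete samples.

**Lemma 4.** *There is a prior $\nu$ on $\Theta$ such that, if a design satisfies (3) under $P_{v,\theta}$ for all $\theta\in\Theta$, then*
$$\int E_{v,\theta}D\,d\nu(\theta)\le\tfrac52(\Delta+40k).$$

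*Proof.* Consider a panel $A$ containing $b$ active variables. Given $X_A$, the response is normal with variance $z$ equal to one plus the sum of the squared omitted coefficients. The Fisher information about $\theta$ in this sample has trace
$$b/z+2(z-1)/z^2.$$
For a complete sample this is $k$. Otherwise $z\ge5$, and it is at most $b/5+8/25\le\frac35|A|$. The scores of successive samples are martingale differences, so the total information satisfies $\operatorname{tr}I(\theta)\le\mu-\frac25E_{v,\theta}D$.

Let $\nu$ be the product of the squared cosine densities on the intervals. It vanishes on the boundary, and its Fisher information has trace $J=4\pi^2k\le40k$. For such a prior and a smooth likelihood, the multivariate van Trees inequality [15] states that every estimator has Bayes squared error at least $k^2/(\int\operatorname{tr}I\,d\nu+J)$. Hence
$$1+\frac\Delta\mu\ge\Bigl(1-\frac{\frac25\int E_{v,\theta}D\,d\nu-J}{\mu}\Bigr)^{-1}.$$
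The lemma follows from $(1-x)^{-1}\ge1+x$ for $x<1$. □

*Proof of the lower bound in Proposition 2.* Since $k\rho_+^2<1$, we can choose $\alpha\ge2$ with $\alpha^2\ge\rho_+^2(1+k(\alpha+1)^2)$. Take $\Theta=[\alpha,\alpha+1]^k$ and $B\ge2(1+k(\alpha+1)^2)$. Every $P_{v,\theta}$ then belongs to the class.

Consider a design with overhead $\Delta$. Averaging Lemma 4 over $v\in\{k,\dots,p\}$ gives a value $\theta$ for which the average $\bar D$ of $E_{v,\theta}D$ satisfies
$$\bar D\le\tfrac52(\Delta+40k).\tag{13}$$
Since $p\Psi_{r-1}(p,\mu)\le p\log\mu\le\mu$, we may assume that $\Delta\le\mu$ and $\bar D\le p\log\mu$.

Put $b=\mu/\sqrt p$ and $\mathcal L=\{v\ge k:N_v>b\}$, counting assays over all $r$ stages. This list has at most $\sqrt p$ elements and is determined by the first $r-1$ stages. We bound the probability that it misses $v$ in two ways.

First, $N_v\le b$ implies $D\ge\mu-kb\ge\mu/2$. The average miss probability is therefore at most $2p\log\mu/\mu$.

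Second, let $\eta=b^{-1/2}$. Form $P'$ from $P_{v,\theta}$ by increasing the coefficient of $X_v$ by $\eta$ and lowering the noise variance to keep $\operatorname{Var}(Y)$ fixed. For large $p$ the new noise variance is at least $1/2$, so $P'$ belongs to the class.

A sample that omits $X_v$ has the same law in both models. A sample that includes $X_v$ has chi-squared divergence at most $C\eta^2$, because the models are nondegenerate Gaussian laws differing by $\eta$ in one covariance. If $\Lambda=dP_{v,\theta}/dP'$, then $\Lambda^2e^{-C\eta^2N_v}$ is a $P'$-supermartingale. Hence $E'[\Lambda^2\mathbf 1\{N_v\le b\}]\le C$.

Both risks are at most $2k^2/\mu$. In either model, $\hat a_v$ is thus at distance at least $\eta/2$ from the true coefficient with probability at most $8k^2/\sqrt p$. It is always that far from at least one of the two coefficients. Cauchy–Schwarz gives
$$P_{v,\theta}(N_v\le b)\le8k^2p^{-1/2}+(8Ck^2p^{-1/2})^{1/2}\le Cp^{-1/4}.$$

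Use the first bound when $p\le\mu^{2/3}$ and the second otherwise. For large $p$, the average miss probability is at most $\mu^{-1/7}\le1/4$.

Finally, put $Z=(Y-\sum_{\ell<k}\theta_\ell X_\ell)/\sqrt{1+\theta_k^2}$. The variables $X_1,\dots,X_{k-1}$ are independent of $(Z,X_k,\dots,X_p)$ and can be simulated. The design therefore defines an $(r-1)$-stage search strategy with $m=p-k+1$, $\kappa=\theta_k^2$, load $\kappa\bar D/m$ and error $\mu^{-1/7}$. Lemma 3 and (11) give $\bar D\ge cp\Psi_{r-1}(p,\mu)$. The result follows from (13) for large $p$. □

*Proof of the lower bound in Proposition 3.* We combine Lemma 4 with the change of measure argument of Lai and Robbins [16]. Take $\Theta=[4,5]^{k-1}\times[2,3]$. Then $\operatorname{Var}(Y)\le25k$, and each $P_{k,\theta}$ satisfies Assumption 2. We may assume that $\Delta\le\mu$. By Lemma 4, some $P=P_{k,\theta}$ has $E_PD\le\frac52(\Delta+40k)$.

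Put $a'=\sqrt{\theta_k^2+3/4}$. For $v>k$, let $Q_v$ be the model
$$Y=\sum_{\ell<k}\theta_\ell X_\ell+a'X_v+\zeta',\qquad \operatorname{Var}(\zeta')=1/4,$$
whose predictors have unit variance and are independent except that $\operatorname{Cor}(X_k,X_v)=\theta_k/a'$. Its gap is $(a'-\theta_k)/\sqrt{\operatorname{Var}(Y)}\ge1/(50\sqrt k)$, and $\operatorname{Var}(Y)/\operatorname{Var}(\zeta')\le100k$. Hence $Q_v$ belongs to the class.

The joint law of $Y$ and all predictors other than $X_v$ is the same under $P$ and $Q_v$. A sample containing $X_v$ has bounded Kullback–Leibler divergence. By the chain rule, the divergence between the laws of the full data is at most $CE_PN_v$.

Let $F=\{|\hat a_k|\ge1\}$. Under $P$, the loss exceeds one on $F^c$. Under $Q_v$, the loss is at least $\hat a_k^2(1-\theta_k^2/a'^2)\ge\hat a_k^2/13$. Thus $P(F^c)$ and $Q_v(F)$ are both at most $C/\mu$. Data processing gives
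$$CE_PN_v\ge P(F)\log\frac1{Q_v(F)}-\log2\ge\tfrac12\log\mu.$$
Summing over $v>k$ yields $E_PD\ge c(p-k)\log\mu$. Hence $\Delta\ge cp\log\mu$ for large $p$. □
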